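\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\eb}{\mathbf{e}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\hb}{\mathbf{h}}
\newcommand{\pb}{\mathbf{p}}
\newcommand{\rb}{\mathbf{r}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Db}{\mathbf{D}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Jb}{\mathbf{J}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Qb}{\mathbf{Q}}
\newcommand{\Rb}{\mathbf{R}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\Vb}{\mathbf{V}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Yb}{\mathbf{Y}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
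\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\frob}[1]{\norm{#1}_\mathrm{F}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of Nesterov Acceleration\\ for Rectangular Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Xu, Wang, Zhao, Ward and Tao that Nesterov's accelerated gradient (NAG), started from an unbalanced random initialization, factorizes a rank-$r$ matrix with condition number $\kappa$ to relative error $\epsilon$ in $O(\kappa\log\frac1\epsilon)$ iterations. We write Nesterov's classical potential as a norm on the pair (residual, momentum). Expanding two squares shows that a step of NAG contracts this norm, up to an error proportional to the change in the Jacobian. The same norm bounds the step length, so a geometric series shows that the Jacobian changes little. The algorithm, initialization threshold, success probability and rate are those of the original theorem, and the prefactor is smaller. The proof avoids a contraction lemma of the original paper that is false as stated. It also applies to two-layer linear neural networks.
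\end{abstract}

\section{Introduction}\label{sec:intro}

Low-rank matrix factorization is a standard test of how well we understand first-order methods without convexity. Given $\Ab\in\RR^{m\times n}$ of rank $r\geq1$ and a width $d\geq r$, the problem is
\begin{align}\label{eq:MF}
    \min_{\Xb\in\RR^{m\times d},\,\Yb\in\RR^{n\times d}}~f(\Xb,\Yb)=\frac12\frob{\Xb\Yb^\top-\Ab}^2 .
\end{align}
The objective is not convex and its gradient is not globally Lipschitz, so the textbook rates do not apply.

Let $\kappa$ be the condition number of $\Ab$. \citet{ye2021} proved that gradient descent (GD) solves \eqref{eq:MF} from a small random initialization. \citet{ward2023} took $\Xb_0$ to be a large random sketch of $\Ab$, and showed that alternating GD then needs $O(\kappa^2\log\frac1\epsilon)$ iterations. With the same $\Xb_0$ and with $\Yb_0=0$, the main theorem of \citet[Theorem~2]{xu2024} states that Nesterov's accelerated gradient (NAG) needs only $O(\kappa\log\frac1\epsilon)$.

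Their argument derives a second-order recurrence for the residual, with six error terms. It finds the eigenvalues and invariant subspaces of the linear part, bounds the errors by unrolling the momentum, and tunes four interdependent constants to close an induction. For a convex problem, in contrast, one potential inequality proves acceleration. This suggests a question:

\medskip
\emph{Is one potential inequality also enough for \eqref{eq:MF}, with no loss in the constants?}
\medskip

\noindent$\bullet$ \textbf{Main Results}. It is. We prove the theorem of \citet{xu2024} in full, with the smaller prefactor $2\frob{\Ab}$ (Theorem~\ref{thm:MF}). The proof consists of a one-step inequality (Lemma~\ref{lem:step}) and an induction (Lemma~\ref{lem:induction}). Both concern the quantity
\[
    \norm{\rb-\Jb\pb}^2+\norm{\pb+q\Jb^\dagger\rb}^2 ,
\]
where $\rb$ is the residual, $\pb$ is the momentum, and $\Jb$ is the initial Jacobian, scaled to have singular values in $[q,1]$. It controls the residual and the step length together. We therefore never expand the product $\Xb_{t+1}\Yb_{t+1}^\top$ or follow the two factors separately. The only outside results we use are two standard tail bounds for a Gaussian matrix, which concern the initialization alone. Table~\ref{tab:compare} compares the two proofs, and Remark~\ref{rmk:gap} describes the gap in the original one.

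\begin{table}[htb]
    \centering
    \caption{Ingredients of the two proofs.}\label{tab:compare}
    \smallskip
    \begin{tabular}{lll}
        \toprule
        & \citet{xu2024} & This paper\\
        \midrule
        State & two consecutive residuals & residual and momentum\\
        Linear part & spectrum of a $2mn\times2mn$ matrix & two expanded squares\\
        Errors & six terms, from expanding the product & two, from the Jacobian drift\\
        Step length & sum over all past gradients & read off from the potential\\
        Induction & convolution lemma, four tuned constants & one geometric series\\
        \bottomrule
    \end{tabular}
\end{table}

\noindent$\bullet$ \textbf{Additional Related Work}. When the residual is affine and $\Jb$ is invertible, our potential is the classical one of \citet{nesterov2004}; see \citet{bansal2019} for this form of it. Bounding the path length to keep the Jacobian nearly constant is the usual argument for lazy training \citep{oymak2019,chizat2019}. \citet{wang2021} and \citet{liu2022} extended that argument to momentum methods through residual recurrences. The restriction to the column space of $\Ab$ and the estimate for the random sketch come from \citet{ward2023} and \citet{xu2024}, and we reprove both.

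The closest work in method is that of \citet{liao2024}. They apply Nesterov's potential to objectives that are strongly convex in one block of variables, and measure distance to a minimizer that moves with the other block. They need separate estimates for the motion of that minimizer and of each block. Their step size and momentum differ from those considered here, and their rate contains an unspecified constant. \citet{gupta2024} adapt the potential to non-isolated minimizers, assuming in discrete time that the projection onto them is affine. \citet{feng2026} obtain the sharp local rate of NAG under a Polyak--\L{}ojasiewicz condition, in a neighborhood of unspecified size. \citet{zhang2026} treat the continuous-time heavy ball for two-layer linear networks. What we add is the use of $\Jb^\dagger\rb$, with the true residual and the frozen Jacobian, in place of the displacement from a minimizer. The potential then becomes a fixed quadratic form, and no minimizer has to be tracked.

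\medskip
\noindent$\bullet$ \textbf{Notations}. We write $\norm{\cdot}$ for Euclidean norms and the operator norms they induce. Spaces of matrices, and of pairs of matrices, carry the Frobenius inner product, with norm $\frob{\cdot}$. The adjoint and pseudoinverse of $\Jb$ are $\Jb^*$ and $\Jb^\dagger$. Singular values are ordered as $\sigma_1\geq\sigma_2\geq\cdots$, the smallest nonzero one is $\sigma_{\min}$, and $\cond=\sigma_1/\sigma_{\min}$. Column and row spaces are denoted by $\col$ and $\row$.

\section{Results for Matrix Factorization}\label{sec:MF}

We first fix the initialization and the algorithm. For a scale $c>0$ and a matrix $\bPhi\in\RR^{n\times d}$ with independent $\cN(0,1/d)$ entries, set
\begin{align}\label{eq:init}
    \Xb_0=c\Ab\bPhi,\qquad \Yb_0=0 .
\end{align}
Write $\wb_t=(\Xb_t,\Yb_t)$, $\gb_t=\nabla f(\wb_t)$ and $\Rb_t=\Xb_t\Yb_t^\top-\Ab$. Given $L\geq\mu>0$, NAG starts from $\wb_{-1}=\wb_0$ and iterates
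\begin{align}\label{eq:NAG}
    \wb_{t+1}=(1+\beta)(\wb_t-\eta\gb_t)-\beta(\wb_{t-1}-\eta\gb_{t-1}),
    \qquad \eta=\frac1L,\quad \beta=\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}.
\end{align}
Below, $c_1$ and $c_2$ are the universal constants of \citet{rudelson2009}, recalled in Appendix~\ref{sec:RMT}.

\begin{theorem}[NAG convergence rate]\label{thm:MF}
    Let $\tau>0$ and $\delta=3e^{-(d-r+1)\min\{\log\frac1{c_1\tau},\,c_2,\,\frac12\}}$. Use the initialization \eqref{eq:init} with
    \[
        c\geq\underline c\coloneqq29\sqrt{\frac{d(2\sqrt d+\sqrt r)\frob{\Ab}\,\kappa}{\tau^3(\sqrt d-\sqrt{r-1})^3\sigma_r^2(\Ab)}},
    \]
    and run \eqref{eq:NAG} with $L=\sigma_1^2(\Xb_0)$ and $\mu=\sigma_r^2(\Xb_0)$. With probability at least $1-\delta$, for all $t\geq0$,
    \begin{align}\label{eq:rate}
        \frob{\Rb_t}\leq2\frob{\Ab}\left(1-\frac{\sqrt\mu}{2\sqrt L}\right)^t
        \leq\frac{c^2\sigma_1^2(\Ab)}{64\cond(\Xb_0)}\left(1-\frac{\sqrt\mu}{2\sqrt L}\right)^t .
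    \end{align}
    On the same event, for $0<\epsilon<1$, we have $\frob{\Rb_T}\leq\epsilon\frob{\Ab}$ whenever
    \begin{align}\label{eq:complexity}
        T\geq\frac{12\,d\kappa}{\tau(d-r+1)}\log\frac2\epsilon .
    \end{align}
\end{theorem}

The outer inequality in \eqref{eq:rate} is the bound of \citet{xu2024}. Their iteration count is stated for $c=\underline c$ and contains $\log\frac C\epsilon$, where $C=\underline c^2\sigma_1^2(\Ab)/(64\cond(\Xb_0)\frob{\Ab})$. By \eqref{eq:rate} we have $C\geq2$, so \eqref{eq:complexity} implies their count.

\section{Proof of the Convergence Rate}\label{sec:proof}

Randomness enters only through the following estimate, which is proved in Appendix~\ref{sec:RMT}.

\begin{proposition}\label{prop:init}
    Let $\alpha_-=\tau(\sqrt d-\sqrt{r-1})/\sqrt d$ and $\alpha_+=(2\sqrt d+\sqrt r)/\sqrt d$. With probability at least $1-\delta$,
    \[
        c\,\alpha_-\sigma_r(\Ab)\leq\sigma_r(\Xb_0)\leq\sigma_1(\Xb_0)\leq c\,\alpha_+\sigma_1(\Ab).
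    \]
\end{proposition}

The rest is deterministic, and is easiest to write for a general least-squares objective $f=\frac12\norm{F}^2$. Let $F:\cV\to\cH$ be a $C^1$ map between Euclidean spaces, let $\Jb=F'(\wb_0)$, and assume
\begin{align}\label{eq:setting}
    \mu\Ib\preceq\Jb\Jb^*\preceq L\Ib,
    \qquad
    \norm{F'(\wb)-\Jb}\leq K\norm{\wb-\wb_0}\quad\text{for all }\wb\in\cV .
\end{align}
Put $q=\sqrt{\mu/L}$, so that $\beta=\frac{1-q}{1+q}$. Section~\ref{sec:finish} verifies \eqref{eq:setting} for matrix factorization.

\subsection{Dynamics and Contractivity}\label{sec:step}

Replacing $(F,K,\mu,L)$ by $(F/\sqrt L,K/\sqrt L,q^2,1)$ does not change the iterates, so we take $L=1$. Then
\[
    \norm{\Jb}\leq1,\qquad\norm{q\Jb^\dagger}\leq1,\qquad\Jb\Jb^\dagger=\Ib,
\]
and $\bPi=\Jb^\dagger\Jb$ is the orthogonal projection onto the common range of $\Jb^*$ and $\Jb^\dagger$.

Define the residual $\rb_t=F(\wb_t)$ and the momentum $\pb_t=\wb_t-(\wb_{t-1}-\gb_{t-1})$. The iteration \eqref{eq:NAG} becomes
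\begin{align}\label{eq:momentum}
    \pb_0=\gb_0=\Jb^*\rb_0,\qquad\pb_{t+1}=\beta(\pb_t-\gb_t),\qquad\wb_{t+1}-\wb_t=\pb_{t+1}-\gb_t .
\end{align}
Define two errors $\ub_t$ and $\vb_t$, which vanish when $F$ is affine, by
\begin{align}\label{eq:errors}
    \gb_t=\Jb^*\rb_t+\ub_t,\qquad\rb_{t+1}=\rb_t+\Jb(\wb_{t+1}-\wb_t)+\vb_t .
\end{align}
We measure the pair $(\rb_t,\pb_t)$ by
\[
    E_t=\sqrt{\norm{\eb_t}^2+\norm{\sv_t}^2},
    \qquad\text{where}\quad\eb_t=\rb_t-\Jb\pb_t,\quad\sv_t=\pb_t+q\Jb^\dagger\rb_t .
\]
Since $(1+q)\rb_t=\eb_t+\Jb\sv_t$ and $(\Ib+q\bPi)\pb_t=\sv_t-q\Jb^\dagger\eb_t$, we have
\begin{align}\label{eq:control}
    (1+q)\norm{\rb_t}\leq\sqrt2E_t,\qquad\norm{\pb_t}\leq\sqrt2E_t .
\end{align}

\begin{lemma}[Contractivity]\label{lem:step}
    For all $t\geq0$, $\;E_{t+1}\leq\sqrt{1-q}\,E_t+\sqrt2\,(\norm{\ub_t}+\norm{\vb_t})$.
\end{lemma}

\begin{proof}
    Drop the index $t$, and put $\hb=\Jb^*\rb$ and $\xb=\Jb^\dagger\rb$. The operator $\Bb=(\Ib+q\bPi)/(1+q)$ has norm at most $1$ and is the identity on the range of $\bPi$. By \eqref{eq:momentum} and \eqref{eq:errors},
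    \begin{align*}
        \eb_{t+1}&=\rb-\Jb\gb+\vb=\hat\eb-\Jb\ub+\vb,\\
        \sv_{t+1}&=(\Ib+q\bPi)\pb_{t+1}+q\xb-q\bPi\gb+q\Jb^\dagger\vb
        =\Bb\bigl(\hat\sv-(1-q)\ub-q\bPi\ub\bigr)+q\Jb^\dagger\vb,
    \end{align*}
    where $\hat\eb=\rb-\Jb\hb$ and $\hat\sv=(1-q)\pb+q\xb-\hb$. Thus $\norm{\eb_{t+1}}$ and $\norm{\sv_{t+1}}$ exceed $\norm{\hat\eb}$ and $\norm{\hat\sv}$ by at most $\norm{\ub}+\norm{\vb}$ each. It remains to show that $\norm{\hat\eb}^2+\norm{\hat\sv}^2\leq(1-q)E^2$.

    The vector $(1-q)\pb+q\xb$ equals $(1-q)\sv+q(q\xb)$, and $\norm{q\xb}\leq\norm{\rb}$. By convexity its squared norm is at most $(1-q)\norm{\sv}^2+q\norm{\rb}^2$. Also $\inner{\hb}{\xb}=\norm{\rb}^2$. Expanding the two squares gives
    \begin{align*}
        \norm{\hat\eb}^2&=\norm{\rb}^2-2\norm{\hb}^2+\norm{\Jb\hb}^2\leq\norm{\rb}^2-\norm{\hb}^2,\\
        \norm{\hat\sv}^2&\leq(1-q)\norm{\sv}^2+q\norm{\rb}^2-2(1-q)\inner{\rb}{\Jb\pb}-2q\norm{\rb}^2+\norm{\hb}^2 .
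    \end{align*}
    The sum is at most $(1-q)\bigl(\norm{\sv}^2+\norm{\rb}^2-2\inner{\rb}{\Jb\pb}\bigr)\leq(1-q)E^2$.
\end{proof}

\subsection{Induction}\label{sec:induction}

The gap between $\sqrt{1-q}$ and the target rate $\theta$ absorbs the two errors. We state the result for general $L$.

\begin{lemma}\label{lem:induction}
    Assume \eqref{eq:setting}, let $a=\norm{F(\wb_0)}$, and suppose that $\theta\in(0,1)$ satisfies
    \begin{align}\label{eq:small}
        48Ka\leq L(1-\theta)\bigl(\theta-\sqrt{1-q}\bigr).
    \end{align}
    Then the iterates \eqref{eq:NAG} satisfy $\norm{F(\wb_t)}\leq2a\theta^t$ for all $t\geq0$. In particular, if $768Ka\leq\mu q$, this holds with $\theta=1-q/2$.
\end{lemma}

\begin{proof}
    The statement is invariant under the rescaling above, so let $L=1$. On the closed ball of radius $6a/(1-\theta)$ about $\wb_0$ we have $\norm{F'-\Jb}\leq\gamma\coloneqq6Ka/(1-\theta)$. Condition \eqref{eq:small} says that $\sqrt{1-q}+8\gamma\leq\theta$, which also gives $\gamma\leq q$. We show by induction that
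    \begin{align}\label{eq:claim}
        E_t\leq\sqrt2(1+q)a\theta^t,\qquad\norm{\wb_t-\wb_0}\leq6a\sum_{k=0}^{t-1}\theta^k .
    \end{align}
    By \eqref{eq:control}, the first inequality implies $\norm{\rb_t}\leq2a\theta^t$, as required.

    At $t=0$ we have $\eb_0=(\Ib-\Jb\Jb^*)\rb_0$ and $\sv_0=(\Jb^*+q\Jb^\dagger)\rb_0$. The singular values of these two operators have the form $1-\sigma^2$ and $\sigma+q/\sigma$ with $\sigma\in[q,1]$. All are at most $1+q$, so \eqref{eq:claim} holds.

    Assume \eqref{eq:claim} at time $t$. Then $\wb_t$ is in the ball, so $\ub_t=(F'(\wb_t)-\Jb)^*\rb_t$ has norm at most $2\gamma a\theta^t$. By \eqref{eq:errors} and \eqref{eq:control}, both $\norm{\gb_t}$ and $\norm{\pb_t}$ are at most $2(1+q)a\theta^t$. Hence \eqref{eq:momentum} gives
    \[
        \norm{\wb_{t+1}-\wb_t}=\frac{\norm{(1-q)\pb_t-2\gb_t}}{1+q}\leq6a\theta^t ,
    \]
    which proves the second inequality at time $t+1$. The segment from $\wb_t$ to $\wb_{t+1}$ therefore lies in the ball, and integrating $F'-\Jb$ along it gives $\norm{\vb_t}\leq6\gamma a\theta^t$. By Lemma~\ref{lem:step},
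    \[
        E_{t+1}\leq\bigl(\sqrt{1-q}+8\gamma\bigr)\sqrt2(1+q)a\theta^t\leq\sqrt2(1+q)a\theta^{t+1}.
    \]
    This completes the induction.

    Finally, $\sqrt{1-q}\leq1-q/2-q^2/8$. So for $\theta=1-q/2$, the right side of \eqref{eq:small} is at least $Lq^3/16=\mu q/16$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:MF}}\label{sec:finish}

\begin{proof}
    If $c_1\tau\geq1$, then $\delta\geq3$ and there is nothing to prove. Since $c_1\geq1$ (Appendix~\ref{sec:RMT}), we may assume $\tau<1$, and so $\alpha_-<1$. We work on the event of Proposition~\ref{prop:init}. There $\Xb_0$ has rank $r$, so $\col(\Xb_0)=\col(\Ab)$.

    Let $F(\Xb,\Yb)=\Xb\Yb^\top-\Ab$, regarded as a map between the spaces
    \[
        \cV=\{(\Xb,\Yb):\col(\Xb)\subseteq\col(\Ab)\},\qquad
        \cH=\{\Rb\in\RR^{m\times n}:\col(\Rb)\subseteq\col(\Ab)\}.
    \]
    At a point of $\cV$ with residual $\Rb$, the gradient $(\Rb\Yb,\Rb^\top\Xb)$ of \eqref{eq:MF} lies in $\cV$. Hence NAG on $\cV$ has the same iterates as NAG on the whole space. The derivative $F'(\Xb,\Yb)[\Pb,\Qb]=\Pb\Yb^\top+\Xb\Qb^\top$ is linear in $(\Xb,\Yb)$, and by Cauchy--Schwarz its operator norm is at most $\frob{(\Xb,\Yb)}$. Since $\Yb_0=0$, we have $\Jb\Jb^*\Rb=\Xb_0\Xb_0^\top\Rb$. Thus \eqref{eq:setting} holds with $K=1$, and $a=\frob{\Ab}$.

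    The threshold can be written as $\underline c^2=841\alpha_+\kappa a/(\alpha_-^3\sigma_r^2(\Ab))$. Proposition~\ref{prop:init} gives $\mu\geq c^2\alpha_-^2\sigma_r^2(\Ab)$ and $q=1/\cond(\Xb_0)\geq\alpha_-/(\alpha_+\kappa)$. Therefore
    \[
        \mu q\geq841a\geq768a,
        \qquad
        \frac{c^2\sigma_1^2(\Ab)}{64\cond(\Xb_0)}\geq\frac{841\kappa^2}{64\alpha_-^2}\,a\geq2a ,
    \]
    and Lemma~\ref{lem:induction} yields \eqref{eq:rate}. The count \eqref{eq:complexity} follows from $(1-q/2)^T\leq e^{-qT/2}$, because $\alpha_+\leq3$ and $\alpha_-\geq\tau(d-r+1)/(2d)$.
\end{proof}

\begin{remark}[The choice of norm]\label{rmk:gap}
    Lemma~4 of \citet{xu2024} asserts that the linear part of the map $(\rb_t,\rb_{t-1})\mapsto(\rb_{t+1},\rb_t)$ contracts the Euclidean norm on $\cH\times\cH$ by the factor $1-q$. This cannot hold, since the image of $(\rb,0)$ has second component $\rb$. The calculation given there bounds the spectral radius, while the subsequent induction uses the operator norm. Lemma~\ref{lem:step} supplies a true one-step contraction, and Theorem~\ref{thm:MF} confirms that their Theorem~2 is correct as stated.
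\end{remark}

\section{Extension to Linear Neural Networks}\label{sec:LNN}

Lemma~\ref{lem:induction} applies unchanged to a two-layer linear network with inputs $\Db\in\RR^{n\times N}$, nonzero labels $\Lb\in\RR^{m\times N}$, and loss
\[
    f(\Xb,\Yb)=\frac12\frob{\Xb\Yb^\top\Db-\Lb}^2 .
\]

\begin{theorem}\label{thm:LNN}
    Suppose that $\row(\Lb)\subseteq\row(\Db)$, $\col(\Lb)\subseteq\col(\Xb_0)$ and $\Yb_0=0$. Run \eqref{eq:NAG} with $L=\sigma_1^2(\Xb_0)\sigma_1^2(\Db)$ and $\mu=\sigma_{\min}^2(\Xb_0)\sigma_{\min}^2(\Db)$, and let $q=\sqrt{\mu/L}$. Then $\frob{\Xb_t\Yb_t^\top\Db-\Lb}\leq2\frob{\Lb}\theta^t$ for all $t\geq0$ in each of the following cases:
    \begin{enumerate}
        \item[(i)] $\theta=1-q/2$ and $768\,\sigma_1(\Db)\frob{\Lb}\leq\mu q$;
        \item[(ii)] $\theta=1-q/4$ and $768\,\sigma_1(\Db)\frob{\Lb}\leq\mu$.
    \end{enumerate}
\end{theorem}

\begin{proof}
    Take $F(\Xb,\Yb)=\Xb\Yb^\top\Db-\Lb$, with
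    \[
        \cV=\{(\Xb,\Yb):\col(\Xb)\subseteq\col(\Xb_0)\},\qquad
        \cH=\{\Rb:\col(\Rb)\subseteq\col(\Xb_0),\ \row(\Rb)\subseteq\row(\Db)\}.
    \]
    The gradient $(\Rb\Db^\top\Yb,\Db\Rb^\top\Xb)$ again lies in $\cV$. The derivative is $(\Pb\Yb^\top+\Xb\Qb^\top)\Db$, and $\Jb\Jb^*\Rb=\Xb_0\Xb_0^\top\Rb\Db^\top\Db$. So \eqref{eq:setting} holds with $K=\sigma_1(\Db)$, and $a=\frob{\Lb}$. Now apply Lemma~\ref{lem:induction}. In case (ii), the right side of \eqref{eq:small} is at least $L(q/4)^2=\mu/16$.
\end{proof}

Scaling up $\Xb_0$ increases $\mu$ and leaves $q$ fixed, so (i) applies at every sufficiently large scale. For comparison, let $\rank(\Xb_0)=\rank(\Lb)$. The explicit hypothesis of \citet[Theorem~3]{xu2024} then gives $\mu q\geq576\sqrt2\,\frob{\Lb\Db^\top}\geq814\,q\,\sigma_1(\Db)\frob{\Lb}$, which implies the condition in (ii). At that threshold we obtain their $O(q^{-1}\log\frac1\epsilon)$ complexity for networks, but with the factor $1-q/4$ in place of their $1-q/2$.

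\section{Conclusion and Future Work}\label{sec:conclusion}

The accelerated rate of NAG for rectangular matrix factorization follows from Nesterov's potential, once that potential is written in terms of the residual and the momentum. The matrix structure is used only to check that the Jacobian is Lipschitz and is initially surjective onto the space where the residual lives.

Two questions remain outside this argument. One is whether a norm as simple as $E_t$ gives the factor $1-q/2$ under the weaker condition $Ka\lesssim\mu$. The other is how to treat a target that is only approximately of rank $r$, for which the residual leaves the range of the initial Jacobian.

\appendix

\section{Singular Value Bounds}\label{sec:RMT}

Let $\Gb\in\RR^{r\times d}$, with $d\geq r$, have independent standard Gaussian entries. There are universal constants $c_1,c_2>0$ such that, for all $\tau,z>0$,
\begin{align}
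    \PP\bigl(\sigma_r(\Gb)\leq\tau(\sqrt d-\sqrt{r-1})\bigr)&\leq(c_1\tau)^{d-r+1}+e^{-c_2d},\label{eq:lower}\\
    \PP\bigl(\sigma_1(\Gb)\geq\sqrt d+\sqrt r+z\bigr)&\leq e^{-z^2/2}.\label{eq:upper}
\end{align}
These are \citet[Theorem~1.1]{rudelson2009} and \citet[Theorem~II.13]{davidson2001}, respectively. Any valid $c_1$ is at least $1$: for $r=1$ and any fixed $\tau>1$, the left side of \eqref{eq:lower} tends to $1$ as $d\to\infty$, which forces $c_1\tau\geq1$.

\begin{proof}[Proof of Proposition~\ref{prop:init}]
    Take a compact singular value decomposition $\Ab=\Ub\bSigma\Vb^\top$. Then $\Gb=\sqrt d\,\Vb^\top\bPhi$ is an $r\times d$ standard Gaussian matrix, and $\Xb_0=(c/\sqrt d)\,\Ub\bSigma\Gb$. Hence
    \[
        \frac{c}{\sqrt d}\,\sigma_r(\Ab)\sigma_r(\Gb)\leq\sigma_r(\Xb_0)\leq\sigma_1(\Xb_0)\leq\frac{c}{\sqrt d}\,\sigma_1(\Ab)\sigma_1(\Gb).
    \]
    Apply \eqref{eq:lower}, and \eqref{eq:upper} with $z=\sqrt d$. The total failure probability is at most $(c_1\tau)^{d-r+1}+e^{-c_2d}+e^{-d/2}$, and each of these three terms is at most $\delta/3$.
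\end{proof}

\end{document}
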